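# In-Place Tabletop Rearrangement with Exact Contact Is Undecidable for Two Convex Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a robot that rearranges objects on a table by lifting one at a time and putting it down in any free position and orientation. No storage is available off the table, and objects may touch each other and the table's boundary. It is shown that no algorithm decides whether such a task has a solution, even for two fixed convex objects on a fixed rectangular table without obstacles. The objects are bounded by finitely many rational curves and can be arbitrarily close to discs. The only input is the start arrangement, given by rational coordinates. The same holds for three identical convex objects, labeled or unlabeled. Both counts are optimal: one object is trivial, and the problem is shown to be decidable for two identical convex semialgebraic objects on a rectangle. Consequently, the minimum number of external buffers is not computable, and the length of a shortest in-place plan has no computable bound. Exact contact is essential, since the problem is decidable when objects may not touch each other.

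## I. Introduction

A robot with overhand grasps and unlimited storage beside the table can turn any arrangement of objects into any other. Han, Stiffler, Krontiris, Bekris and Yu [1] studied how to do so cheaply. They showed that minimizing the number of pick-and-place actions is NP-hard. They also remarked that free space on the table might replace some external buffers, and they left crowded tables with little buffer space as an open problem.

Without external buffers, the first question is whether a plan exists at all. The obstacles familiar from motion planning are absent, because a lifted object passes over everything. The feasible arrangements form a semialgebraic set, and the existence of a plan of any given length is decidable. One might therefore expect a complete planner, at least for a few convex objects.

This paper shows that none exists. Two nearly circular objects, wedged into opposite corners of a rectangle, can carry out an arbitrary computation. If the objects must be identical, as in the applications that motivate [1], three suffice and two do not.

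The construction turns the pair of objects into an infinite graph. The orientation of the first object names a vertex, and the orientation of the second names an edge. Their boundaries are shaped so that both fit exactly when the vertex is an endpoint of the edge. Lifting and turning the first object crosses the current edge. Lifting and turning the second selects another edge at the current vertex. Every graph in a class defined by polynomials can be realized this way, and the class contains a graph with undecidable connectivity.

The lower bounds use rotation, exact contact and specially designed curved boundaries. They do not cover polygons or exact discs.

## II. Contribution Relative to Prior Work

*Tabletop rearrangement* with external buffers has been studied through the number of actions [1] and the number of buffers in simultaneous use [3]. The lifting model of Bereg and Dumitrescu [4] is its counterpart in the unbounded plane. Gao et al. [2] formulated the in-place problem considered here. They gave practical planners and observed that its optimization version is NP-hard. The present results concern feasibility, for a constant number of objects.

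*Multi-body motion planning* with simultaneous continuous motion is decidable for semialgebraic shapes [5]. It is PSPACE-hard for many rectangles, unit squares or unit discs [6], [7].

*Manipulation planning* has decision procedures for one movable object [8], for several translating objects [9], and for a class of prehensile tasks [10]. These rest on local controllability properties, which allow a continuous path to be replaced by finitely many manipulation steps. The closest earlier result is due to Vega-Brown and Roy [11]. They place task and motion planning in PSPACE under an accessibility hypothesis, and they prove undecidability when arbitrary semialgebraic constraints are allowed. In this paper the only constraint is that two convex objects fit in a rectangle.

*Undecidable dynamics in one dimension* were found by Kurganskyy, Potapov and Sancho-Caparrini [12]. Section IV is a variant of their simulation of Minsky machines [13], including the idea of keeping a copy of a register in its low-order digits. It is combined with Post's argument for making a deterministic system undirected [14]. Obtaining a profile as an envelope is classical in cam design. The new ingredients are the geometric realization in Sections V and VI-A and the decision procedure in Section VI-B.

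## III. Problem Statement

### A. In-Place Rearrangement

Identify the plane with $\mathbb C$, with inner product $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$. The *table* $\mathcal W$ is a compact semialgebraic set. The *shape* of an object is a compact convex semialgebraic set $K$ with nonempty interior. All such sets are described with rational coefficients. Objects are *identical* if they have the same shape; mirror images count as different.

A *pose* is a pair $(p,r)$, where $p\in\mathbb C$ is the position and $r$, with $|r|=1$, is the rotation. Its *footprint* is $p+rK$. The pose is *rational* if $p,r\in\mathbb Q[i]$.

An *arrangement* gives each object a pose so that the footprints lie in $\mathcal W$ and have pairwise disjoint interiors. An *action* passes from one arrangement to another by changing the pose of one object. A *plan* is a finite sequence of actions.

**Problem 1 (In-place rearrangement).** Given start and goal arrangements with rational poses, decide whether a plan leads from the start to the goal.

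This is the feasibility version of the problem TORI in [2]. In the *unlabeled* version, identical objects may exchange their goal poses.

### B. Main Results

A problem is $\Sigma_1$-*complete* if it is equivalent to the halting problem under computable many-one reductions.

**Theorem III.1.** *There are two convex shapes and a goal arrangement on the obstacle-free $3.6\times3.2$ rectangle for which Problem 1, with only the start arrangement as input, is $\Sigma_1$-complete. The shapes are bounded by finitely many rational curves and can be chosen arbitrarily close to the unit disc in Hausdorff distance.*

**Theorem III.2.** *The same holds for three identical objects, labeled or unlabeled, on the obstacle-free $5.2\times3.2$ rectangle.*

**Theorem III.3.** *For two identical convex semialgebraic objects on a centrally symmetric semialgebraic table, Problem 1 is decidable, even when the shape and the table are part of the input.*

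### C. Background Facts

The first-order theory of the reals is decidable. A semialgebraic set has finitely many connected components, and semialgebraic descriptions of them can be computed [15]. In particular, plans of each fixed length can be tested for, so Problem 1 lies in $\Sigma_1$.

The *support function* of a convex set $K$ is $h(\xi)=\max_{z\in K}\langle z,e^{i\xi}\rangle$. The following facts are standard [16].

- A continuous $2\pi$-periodic function $h$ is a support function if and only if $h''+h\ge0$ in the sense of distributions.
- The boundary of $K$ is traced by $(h+ih')e^{i\xi}$, with a segment at each jump of $h'$.
- The Hausdorff distance between convex sets is the uniform distance between their support functions.

Define the *size* of a function $f$ as the least $C$ such that $|f|\le C$, $f$ is $C$-Lipschitz, and $f(\xi)+C\xi^2/2$ is convex. Size is subadditive. If $f$ is $2\pi$-periodic and has size less than $1/2$, then $1+f$ is the support function of a convex set with nonempty interior.

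An angle is called *rational* if its cosine and sine are rational. These angles form a dense subgroup of the circle. A function $f$ of an angle is *piecewise rational* if, on each of finitely many pieces, $\cos\xi$, $\sin\xi$ and $f(\xi)$ are rational functions over $\mathbb Q$ of a parameter ranging over an interval with rational endpoints. By the boundary formula, a piecewise rational support function defines a semialgebraic shape bounded by finitely many rational curves.

## IV. An Undecidable Graph on an Interval

A *polynomial graph* is given by finitely many pairs $(I_k,F_k)$, $1\le k\le m$, such that:

1. $I_k\subseteq[3/4,1]$ is a closed interval of positive length with rational endpoints;
2. $F_k$ is a polynomial over $\mathbb Q$ that maps $[0,1]$ into $[-1,-1/2]$ and is nonincreasing on $I_k$.

Its vertex set is $[-1,1]$. For each $k$ and each $s\in I_k$, it has an edge $(k,s)$ joining $s$ and $F_k(s)$. A *flag* is a triple $(v,k,s)$ in which $v$ is an endpoint of the edge $(k,s)$. The flag is *rational* if $s\in\mathbb Q$.

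**Lemma IV.1.** *There are a polynomial graph, a rational flag $\phi_*$, and a computable sequence of rational flags $\phi_1,\phi_2,\dots$ such that deciding whether $\phi_N$ and $\phi_*$ lie in the same component of the graph is $\Sigma_1$-complete.*

*Proof.* A two-counter machine can be simulated with one register holding $N=2^a3^b$ [13]. The instructions multiply by $d$, test divisibility by $d$, or divide by $d$ after a successful test, where $d\in\{2,3\}$. Fix such a program for which the set of inputs that lead to halting with register value $1$ is $\Sigma_1$-complete. Add a multiplication by $1$ as its first instruction and another as its last.

Represent $N$ by $x=4^{-N}$. A *configuration* is a pair $(q,x)$, where $q$ is a state and $x\in[0,2]$. Replace the instruction at $q$ by the rules below, each valid for all $t\in[0,1]$. A test uses new states $q_j$, indexed modulo $d$.

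| Instruction | Rules |
|---|---|
| multiply by $d$, go to $q'$ | $(q,t/4)\to(q',(t/4)^d)$ |
| divide by $d$, go to $q'$ | $(q,(t/4)^d)\to(q',t/4)$ |
| go to $q'$ if $d$ divides $N$, else to $q''$ | $(q,t/4)\to(q_0,\ t/4+t^2/16)$ |
| | $(q_j,t/2)\to(q_{j+1},2t)$ |
| | $(q_0,1+t/4)\to(q',t/4)$ |
| | $(q_j,1+t/4)\to(q'',t/4)$ for $j\ne0$ |

The first two rows are clearly correct. A test replaces $x=4^{-N}$ by $x(1+x)$ and then multiplies repeatedly by $4$. The value stays at most $5/16$ until the $N$th multiplication, which produces $1+x$. At that point the state records $N$ modulo $d$, and subtracting $1$ restores $x$.

Every real configuration has at most one successor, and $c_*=(\text{halt},1/4)$ has none. Hence, whenever $c\to c'$, the forward orbit of $c$ contains $c_*$ if and only if that of $c'$ does. The component of $c_*$ in the undirected transition graph therefore consists exactly of the configurations whose forward orbits contain $c_*$.

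It remains to embed this graph. Each rule has the form $(q,a(t))\to(q',b(t))$, with rational polynomials $a,b$ that are nondecreasing on $[0,1]$. Give the rules pairwise disjoint rational intervals in $[3/4,1]$. For a given rule, let $t(s)$ be the increasing affine map that takes its interval onto $[0,1]$.

Choose distinct rationals $y_q\in(-1,-1/2)$ and represent $(q,x)$ by $y_q-\zeta x$. Associate with the interval of each rule the two polynomials
$$y_q-\zeta\,a(t(s)),\qquad y_{q'}-\zeta\,b(t(s)).$$
For a small rational $\zeta>0$, the representation is injective and these data define a polynomial graph. Apart from isolated vertices, it is the transition graph with every edge subdivided once.

Take $\phi_N$ from the first rule with $t=4^{1-N}$, and $\phi_*$ from the last rule with $t=1$. ∎

## V. Two Objects

Let $\mathcal W=[0,3.6]\times[0,3.2]$ and $u=(4+3i)/5$. The objects $A$ and $B$ have *home positions*
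$$o_A=1+i,\qquad o_B=o_A+2u.$$
Unit discs centered there touch each other, and each touches two sides of the table.

Each object thus has three *contact directions* $e^{i\nu_0},e^{i\nu_1},e^{i\nu_2}$. The first points to the other object, and the other two are the outward normals of its walls. They are $u,-1,-i$ for $A$, and $-u,1,i$ for $B$. Neither triple has a nontrivial rotational symmetry.

### A. Confining the Objects

Fix $\sigma\in(0,1/10)$ with $\tau=\tan(\sigma/4)$ rational. Take $\sigma$ small enough that, for each object, the following hold.

- The closed arcs of radius $4\sigma$ about its contact directions are disjoint.
- A rotation that takes each contact direction to within $\sigma$ of some contact direction has angle at most $\sigma$ in absolute value.
- With $n_j=e^{i(\nu_j-\nu_0)}$, every $|\mu|\le\sigma$ satisfies
$$e^{i\mu}=-\alpha_1(\mu)n_1-\alpha_2(\mu)n_2,\qquad \alpha_1(\mu),\alpha_2(\mu)>0. \tag{1}$$

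The triangle inequality gives $\alpha_1+\alpha_2\ge1$.

Let $\rho$ vanish on the closed arcs of radius $\sigma$ about the contact directions. On each complementary arc $(a,b)$, set $\rho(\xi)=\sin(\xi-a)\sin(b-\xi)$. These arcs are shorter than $\pi$, so $\rho$ is positive on them. The size of $\rho$ is at most $2$. Fix any rational $\kappa\in(0,1/10)$.

A *profile* is a triple $(f_0,f_1,f_2)$ of piecewise rational functions that vanish outside $[-4\sigma,4\sigma]$. Each object will have a profile of very small size, and its support function will be
$$h(\xi)=1+\kappa\rho(\xi)+\sum_{j=0}^2 f_j(\xi-\nu_j), \tag{2}$$
with angles taken modulo $2\pi$. An arrangement is *near home* if each position is within $1/10$ of its home position.

**Lemma V.1.** *Suppose the profiles have sufficiently small size. Then every action from a near-home arrangement leads to a near-home arrangement. In such an arrangement each object is turned by at most $2\sigma$, and every separating line has a normal within angle $\sigma$ of $u$. The positions tend uniformly to the home positions as the sizes tend to zero.*

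*Proof.* First let the profiles be zero. Each footprint then contains the unit disc centered at its position. The positions lie in $[1,2.6]\times[1,2.2]$, whose diagonal has length $2$, so they are opposite corners of this rectangle. There are four such layouts, and the position of either object determines the layout.

In the home layout, the only possible separating line is the common tangent of the two discs. Thus neither footprint extends beyond its disc in any of its three contact directions. The function $\rho$ must vanish at the corresponding directions of the shape. By the choice of $\sigma$, each object is turned by at most $\sigma$.

Now let the sizes of the profiles tend to zero. Every sequence of arrangements and separating lines has a convergent subsequence. Its limit is an arrangement with a separating line for the zero profiles. This gives the claimed bounds, and it shows that every arrangement is close to one of the four layouts. An action leaves one object in place, so it cannot change the layout. ∎

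### B. The Contact Inequality

Give each object its own coordinates, with the origin at its home position and the positive real axis pointing to the other home position. The two coordinate systems are related by $z\mapsto2-z$.

Consider an object in a near-home arrangement, at position $p$ in its own coordinates and turned by $\theta$. Its two walls are the lines $\langle z,n_j\rangle=1$. Since $\rho\ge0$, they impose
$$\langle p,n_j\rangle+f_j(-\theta)\le0,\qquad j=1,2. \tag{3}$$
Define
$$P(\theta,\mu)=\alpha_1(\mu)f_1(-\theta)+\alpha_2(\mu)f_2(-\theta)+f_0(\mu-\theta).$$
For $|\mu|\le\sigma$, equations (1)–(3) show that the support value of the footprint in direction $e^{i\mu}$ is at least
$$1+\langle p,e^{i\mu}\rangle+f_0(\mu-\theta)\ \ge\ 1+P(\theta,\mu). \tag{4}$$
Equality holds in (4) if and only if it holds in both inequalities (3). In that case $\theta$ determines $p$.

Let $A$ and $B$ be turned by $\theta$ and $\psi$. A line whose normal from $A$ toward $B$ has angle $\mu$ can separate them exactly when their support values at $\mu$, each in its own coordinates, sum to at most $2\cos\mu$. So every near-home arrangement satisfies
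$$\Omega(\theta,\psi,\mu):=2-2\cos\mu+P_A(\theta,\mu)+P_B(\psi,\mu)\le0 \tag{5}$$
for some $|\mu|\le\sigma$. The profiles will make $\Omega$ nonnegative, with one zero for each flag.

### C. Shaping the Contacts

The first lemma makes a function rise steeply outside the set on which it is prescribed.

**Lemma V.2.** *Let $Z\subseteq[-\sigma,\sigma]$ be a nonempty finite union of disjoint closed intervals, possibly single points. Let $f:Z\to\mathbb R$ have $C^2$-norm at most $M>0$ on each of them. Then $f$ extends to a function of size at most $C_ZM$ that vanishes outside $[-4\sigma,4\sigma]$ and satisfies*
$$f(\xi)>f(\xi^*)+M|\xi-\xi^*|\qquad\text{for }\xi\in[-3\sigma,3\sigma]\setminus Z. \tag{6}$$
*Here $\xi^*$ is any nearest point of $Z$, and $C_Z$ depends only on $Z$ and $\sigma$. If $f$ is piecewise rational, the extension can be taken piecewise rational.*

*Proof.* Set $f(\pm4\sigma)=0$. On each component $(a,b)$ of $(-4\sigma,4\sigma)\setminus Z$, put
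$$f(\xi)=\frac{f(a)\sin(b-\xi)+f(b)\sin(\xi-a)}{\sin(b-a)}+L\sin(\xi-a)\sin(b-\xi).$$
The first term has $C^2$-norm $O_Z(M)$. The product of sines has positive inward derivative at both ends. On $[-3\sigma,3\sigma]$ it is at least $c_Z\operatorname{dist}(\xi,Z)$ for some $c_Z>0$.

Choose a rational $L=O_Z(M)$ large enough that (6) holds and $f'$ jumps upward at every endpoint. Between endpoints, $f$ and its first two derivatives are $O_Z(M)$. This gives the bound on the size. ∎

The lemma allows the walls to guide an object along a prescribed path. Suppose $f_0$ is given, together with a $C^2$ path $p:Z\to\mathbb C$. Set
$$f_j(-\theta)=-\langle p(\theta),n_j\rangle\qquad(\theta\in Z,\ j=1,2).$$
Extend $f_1$ and $f_2$ from $-Z$ by Lemma V.2, taking $M$ also at least the Lipschitz constant of $f_0$. By (1), (6) and $\alpha_1+\alpha_2\ge1$, for all $|\mu|\le\sigma$,
$$
\begin{aligned}
P(\theta,\mu)&=\langle p(\theta),e^{i\mu}\rangle+f_0(\mu-\theta)&&\text{if }\theta\in Z,\\
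P(\theta,\mu)&>P(\theta^*,\mu)&&\text{if }\theta\in[-2\sigma,2\sigma]\setminus Z,
\end{aligned}\tag{7}
$$
where $\theta^*$ is a nearest point of $Z$. Call the result the profile *guided by* $(f_0,p)$.

The next lemma is the core of the construction. It uses only property (1) of the wall normals and their rationality.

**Lemma V.3.** *For every polynomial graph there are profiles for $A$ and $B$ of arbitrarily small size, and injective maps $v\mapsto\theta_v$, $v\mapsto\mu_v$ and $(k,s)\mapsto\psi_{k,s}$, with the following properties.*

1. *$\Omega\ge0$ on the box $|\theta|,|\psi|\le2\sigma$, $|\mu|\le\sigma$.*
2. *The zeros of $\Omega$ in this box are exactly the points $(\theta_v,\psi_{k,s},\mu_v)$ for which $(v,k,s)$ is a flag.*
3. *At each zero, the angles $\theta,\psi,\mu-\theta,\mu-\psi$ lie in $[-\sigma,\sigma]$.*
4. *For a rational flag, the poses given by these angles and by equality in (3) are rational and computable.*

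*Proof.* The two profiles are matched against a common function $\gamma$. A small rational $T>0$ is chosen first, and then a much smaller rational $\varepsilon>0$.

*Step 1: the angles.* Choose distinct rational angles $\omega_1,\dots,\omega_m\in[-\sigma/2,\sigma/2]$. Choose $w\in(0,\sigma/4)$ with $|\omega_j-\omega_k|>4w$ for $j\ne k$. For $T\le w/8$, set
$$\theta_v=2\arctan(\tau v),\qquad \mu_v=2\arctan(Tv),\qquad \psi_{k,s}=\omega_k+\mu_s.$$
For $|v|\le1$, the angle $\theta_v$ ranges over $\Theta=[-\sigma/2,\sigma/2]$, and $|\mu_v|\le w/4$. The angles $\psi_{k,s}$ fill a union $\Psi$ of $m$ disjoint closed intervals. The three maps are injective, and property 3 will follow from property 2.

*Step 2: the common function.* For $s\in I_k$, put
$$d_k(s)=\mu_s-\mu_{F_k(s)}\in(0,w/2].$$
Since $F_k$ is nonincreasing on $I_k$, the derivative $d_k'$ is positive there. The tangent subtraction formula gives
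$$\cot d_k=\frac{(1+T^2sF_k)^2-T^2(s-F_k)^2}{2T(s-F_k)(1+T^2sF_k)}.$$
Define $G(s)=0$ for $s\le0$, and for $s\ge0$ let
$$G(s)=\int_0^s t^3\prod_{k=1}^m\bigl(t-F_k(t)\bigr)\bigl(1+T^2tF_k(t)\bigr)\,dt.$$
Then $G$ is $C^3$, and $G'>0$ on $(0,1]$. The product cancels the denominator of every $\cot d_k$. Hence there are polynomials $H_k$ over $\mathbb Q$ with
$$H_k'=G'\cot d_k\quad\text{on }I_k. \tag{8}$$
This cancellation is what keeps the shapes algebraic. Finally, put
$$\gamma(\mu)=G\bigl(\tan(\mu/2)/T\bigr)\qquad(|\mu|\le\sigma).$$
Thus $\gamma(\mu_s)=G(s)$, and $\gamma$ vanishes at negative angles.

*Step 3: the object $B$.* For $s\in I_k$ and $|x|\le w$, let
$$E_k(s,x)=\gamma(\mu_s+x)-G(s)\cos x-H_k(s)\sin x.$$
Then $E_k(s,0)=0$ for every $s$.

Next fix $s_0\in I_k$ and take $x=-d_k(s_0)$. The interval $I_k$ has length at most $1/4$, and $F_k(s_0)\le-1/2$. So for all $s\in I_k$,
$$\mu_s+x=\mu_s-\mu_{s_0}+\mu_{F_k(s_0)}\le T/2-2\arctan(T/2)<0.$$
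The first term of $E_k(s,x)$ therefore vanishes, and (8) gives
$$\frac{\partial E_k}{\partial s}(s,x)=-G'(s)\,\frac{\sin\bigl(d_k(s)-d_k(s_0)\bigr)}{\sin d_k(s)}.$$
This is positive for $s<s_0$ and negative for $s>s_0$. Thus $s_0$ is the unique maximizer of $E_k(\cdot,x)$ on $I_k$.

Let $X_k=\{0\}\cup\{-d_k(s):s\in I_k\}$. Define a function $g$ on the disjoint sets $X_k-\omega_k$ by
$$g(-\omega_k)=0,\qquad g\bigl(-d_k(s)-\omega_k\bigr)=E_k\bigl(s,-d_k(s)\bigr).$$
It is piecewise rational, and it is smooth on each interval because $d_k'>0$. Extend $g$ by Lemma V.2, with $M$ also at least the Lipschitz constant of every $E_k(s,\cdot)$. Then, for $s\in I_k$ and $|x|\le w$,
$$g(x-\omega_k)\ge E_k(s,x),\quad\text{with equality exactly when }x\in\{0,-d_k(s)\}. \tag{9}$$
For $x\in X_k$, this was just proved. For any other $x$, the point of $\bigcup_j(X_j-\omega_j)$ nearest to $x-\omega_k$ lies in $X_k-\omega_k$, by the spacing of the $\omega_j$. Strict inequality then follows from (6).

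Define a path on $\Psi$ by
$$p(\psi_{k,s})=e^{i\mu_s}\bigl(G(s)+iH_k(s)\bigr).$$
Give $B$ the profile guided by $(g,p)$, multiplied by $\varepsilon$. For fixed $T$, its size is $O(\varepsilon)$.

For $|\mu|\le w/2$, put $x=\mu-\mu_s$. Then (7) and (9) yield
$$P_B(\psi_{k,s},\mu)-\varepsilon\gamma(\mu)=\varepsilon\bigl(g(x-\omega_k)-E_k(s,x)\bigr)\ge0. \tag{10}$$
Equality holds exactly at $\mu=\mu_s$ and $\mu=\mu_{F_k(s)}$, the angles of the two endpoints of the edge $(k,s)$.

*Step 4: the object $A$.* Put $R(\mu)=2\cos\mu-2-\varepsilon\gamma(\mu)$, and define a path on $\Theta$ by
$$p_A(\theta_v)=\bigl(R(\mu_v)+iR'(\mu_v)\bigr)e^{i\mu_v}.$$
This path is piecewise rational, and it is $C^2$ because $\gamma$ is $C^3$. Give $A$ the profile guided by $(0,p_A)$.

At $\varepsilon=0$ the path equals $2-2e^{i\mu_v}$, whose $C^2$-norm as a function of $\theta_v$ is $O(T)$. The set $\Theta$ does not depend on $T$. By Lemma V.2, the profile of $A$ therefore has size $O(T)$ once $\varepsilon$ is small enough in terms of $T$.

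Fix $v$ and let $D(\mu)=P_A(\theta_v,\mu)-R(\mu)$. By (7), $D(\mu_v)=D'(\mu_v)=0$. For small $\varepsilon$,
$$D''+D=2+\varepsilon(\gamma''+\gamma)\ge1\quad\text{on }[-\sigma,\sigma].$$
Consequently
$$P_A(\theta_v,\mu)-R(\mu)=\int_{\mu_v}^{\mu}\sin(\mu-y)\,(D''+D)(y)\,dy\ \ge\ 1-\cos(\mu-\mu_v). \tag{11}$$

*Step 5: the zeros.* Write
$$\Omega=(P_A-R)+(P_B-\varepsilon\gamma).$$
First let $\theta=\theta_v$ and $\psi=\psi_{k,s}$.

- If $|\mu|\ge w/2$, the first bracket is at least $1-\cos(w/4)$ and the second is $O(\varepsilon)$. So $\Omega>0$ for small $\varepsilon$.
- If $|\mu|\le w/2$, both brackets are nonnegative by (10) and (11). Both vanish exactly when $\mu=\mu_v$ and $v\in\{s,F_k(s)\}$.

If $\theta\notin\Theta$ or $\psi\notin\Psi$, then (7) shows that $\Omega$ strictly exceeds its value at nearest points of $\Theta$ and $\Psi$. So it is positive. This proves properties 1 and 2.

Property 4 follows from the formulas for the angles and for the positions $p_A$ and $\varepsilon p$. Choosing $T$ small and then $\varepsilon$ small makes both profiles as small as desired. ∎

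### D. Undecidability

*Proof of Theorem III.1.* Apply Lemma V.3 to the graph of Lemma IV.1, with profiles small enough for Lemma V.1. Then (2) defines two convex shapes bounded by finitely many rational curves. They are arbitrarily close to the unit disc when $\kappa$ and the profiles are small.

For a flag $\phi=(v,k,s)$, turn $A$ by $\theta_v$ and $B$ by $\psi_{k,s}$, and place both so that equality holds in (3). Denote this pair of poses by $\mathcal R(\phi)$. By property 3, the term $\kappa\rho$ vanishes at every direction used in (3) and in (4) with $\mu=\mu_v$. Hence each object touches its two walls, and it is far from the other two. Since $\Omega=0$, a line separates the objects. So $\mathcal R(\phi)$ is an arrangement, and it is near home.

Conversely, every near-home arrangement satisfies (5) at a point of the box in Lemma V.3. That point must be a zero of $\Omega$, and equality must then hold in (3) for both objects. The near-home arrangements are therefore exactly the arrangements $\mathcal R(\phi)$. By Lemma V.1, no plan leaves this set.

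The pose of $A$ in $\mathcal R(v,k,s)$ is an injective function of $v$, and the pose of $B$ is an injective function of $(k,s)$. So two such arrangements differ by an action exactly when their flags share the vertex or share the edge. A plan leads from $\mathcal R(\phi_N)$ to $\mathcal R(\phi_*)$ if and only if the two flags lie in the same component. These arrangements are rational and computable, and Lemma IV.1 completes the reduction. ∎

**Corollary V.4.** *For the objects and table of Theorem III.1:*

1. *no computable function of the input length bounds the length of a shortest plan on solvable instances;*
2. *no algorithm approximates the minimum number of external buffers within any multiplicative factor.*

*Proof.* A computable bound would decide Problem 1, because plans of bounded length can be tested for. For the second claim, one external buffer always suffices: park $A$, move $B$ to its goal, and then place $A$ at its goal. The optimum is thus $0$ or $1$, and a multiplicative approximation would distinguish the two. ∎

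*Remark 1.* Undecidability holds for every fixed number $n\ge2$ of objects. Add $n-2$ small discs whose start and goal poses coincide in an unused corner of the table.

## VI. Identical Objects

### A. Three Objects Are Undecidable

The two profiles are now placed on different parts of one shape. A third copy acts as a wall. Its presence gives the three home positions different patterns of contact directions, so that each copy can use only its own part of the boundary.

*Proof of Theorem III.2.* Let $\mathcal W=[0,5.2]\times[0,3.2]$. Keep $o_A$ and $o_B$, and add $o_C=o_B+2\bar u=4.2+i$. With $\beta=\arctan(3/4)$, the contacts of the three unit discs are as follows.

| Object | Contact directions | Counterclockwise gaps, in cyclic order |
|---|---|---|
| $A$ | $u,\,-1,\,-i$ | $\pi/2,\ \pi/2+\beta,\ \pi-\beta$ |
| $B$ | $-u,\ i,\ \bar u$ | $\pi/2+\beta,\ \pi-2\beta,\ \pi/2+\beta$ |
| $C$ | $-\bar u,\ 1,\,-i$ | $\pi/2,\ \pi-\beta,\ \pi/2+\beta$ |

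No rotation takes one triple to another, and no triple has a nontrivial rotational symmetry. Each satisfies (1) for small $\sigma$. For $B$, the direction $\bar u$ toward $C$ takes the place of the second wall normal, and (1) follows from $u=\frac65i+\bar u$.

*The shape.* Turn each triple by a rational angle to obtain nine *marks* on the circle. Choose the three angles so that no angle between marks of different triples is zero or occurs within any triple. Then each contact triple is carried into the marks by exactly one rotation. This determines a *home orientation* for each of the three positions, and turning angles are measured from it.

Take $\sigma$ small enough that the closed arcs of radius $4\sigma$ about the marks are disjoint. Require also that a rotation carrying a contact triple to within $\sigma$ of the marks differs from the designated rotation by at most $\sigma$.

Let $\rho$ vanish on the arcs of radius $\sigma$ about the six marks of $A$ and $B$, and at the three marks of $C$ themselves. Define it on the complementary arcs as before. The common support function is $1+\kappa\rho$ plus the six profile functions of Lemma V.3, each centered at its mark. Near a mark of $C$ these six functions vanish, and there is a constant $c>0$ with
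$$\rho(\text{mark}+\xi)\ge c|\xi|\qquad(|\xi|\le3\sigma). \tag{12}$$

*Confinement.* The centers of three unit discs in this table lie in $[1,4.2]\times[1,2.2]$. Any two must differ horizontally by at least $1.6$. So the centers are $o_A,o_B,o_C$ in some order, or their reflections in the horizontal midline. In either case, two of the positions determine the third.

The proof of Lemma V.1 now applies. Plans preserve near-home arrangements. In these, each object is turned by at most $2\sigma$, and lines separating neighboring objects have normals within $\sigma$ of the contact direction. The positions tend to their home values as the profiles shrink.

*The third object acts as a wall.* Consider a near-home arrangement in which $C$ is turned by $\chi$. Take a line separating $B$ from $C$ whose normal deviates by $\lambda$ from their contact direction. Apply the calculation (3)–(4) to $C$, this time keeping the terms $\kappa\rho$. By (12), its support value toward $B$, measured from $o_C$, is at least
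$$1+\kappa c(\alpha_1+\alpha_2)|\chi|+\kappa c|\lambda-\chi|\ \ge\ 1+\kappa c|\lambda|.$$
If $B$ is at position $p_B$ and turned by $\psi$, its opposing support value is at least $1+Q(\lambda)$, where
$$Q(y)=\langle p_B,n_2e^{iy}\rangle+f_2(y-\psi).$$
The two support values sum to at most $2\cos\lambda\le2$, so $Q(\lambda)\le-\kappa c|\lambda|$.

The Lipschitz constant of $Q$ is at most $|p_B|$ plus the size of $f_2$. For small profiles this is less than $\kappa c$. Hence $Q(0)\le0$, which is the missing inequality (3) for $B$.

*The reduction.* Both $A$ and $B$ satisfy (3) and (5), so their poses are those of a flag. Conversely, the poses of any flag form an arrangement together with $C$ in its home pose. Indeed, $C$ then touches its two walls, is separated from $B$ by the common tangent of their home discs, and is far from $A$.

An action on $C$ leaves the flag unchanged, and an action on $A$ or $B$ has the same effect as before. So plans again correspond to connectivity in the graph. No plan moves an object to another home position, and the unlabeled instance therefore has the same answer as the labeled one. ∎

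### B. Two Objects Are Decidable

*Proof of Theorem III.3.* Put the center of the table at the origin. Form a bipartite graph $\mathcal G$ whose vertices are the poses of the first object and the poses of the second object that fit on the table. Its edges are the arrangements. Two arrangements are joined by a plan exactly when their edges lie in the same component of $\mathcal G$.

For a unit vector $n$, let $V(n)$ consist of the poses of the first object with footprint in $\{z:\langle z,n\rangle\le0\}$ and the poses of the second with footprint in $\{z:\langle z,n\rangle\ge0\}$. The objects are identical, so the half-turn about the origin exchanges these two sets. Thus $V(n)$ is empty or spans a complete bipartite graph with both sides nonempty. In particular, any two of its vertices are joined by a path of at most two edges.

For a vertex $x$, let $N(x)=\{n:x\in V(n)\}$. This set is empty, a point, or a closed arc. If the footprint of $x$ misses the origin, strict separation shows that $N(x)$ has nonempty interior.

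The union of the interiors of all the sets $N(x)$ is an open semialgebraic subset of the circle. Compute its components $U_1,\dots,U_r$, and call
$$V_j=\bigcup_{n\in U_j}V(n)$$
a *core*. Each $n\in U_j$ has a neighborhood on which all the sets $V(n')$ share a vertex. Since $U_j$ is connected, each core lies in a single component of $\mathcal G$.

If $x$ belongs to no core, then $N(x)$ has at most one element and the footprint of $x$ contains the origin. When two such vertices are adjacent, a line separating their footprints passes through the origin, so they lie in a common $V(n)$. A path with at least one edge that avoids the cores thus stays in one $V(n)$. It can be replaced by a path of at most two edges.

Now form a finite graph. Its nodes are the cores, one endpoint of the start edge, and one endpoint of the goal edge. Join two nodes if a path of at most four edges in $\mathcal G$ links them. Each such condition is a first-order sentence and can be decided.

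By the preceding two paragraphs, the chosen endpoints are connected in $\mathcal G$ exactly when they are connected in this finite graph. For the unlabeled version, test both assignments of the goal poses. ∎

## VII. Rearrangement Without Contact

The following observation marks the scope of the lower bounds. It is a form of the reduction property from manipulation planning [8], [9], and is included for completeness.

**Observation VII.1.** *If the closed footprints must be pairwise disjoint in every arrangement, Problem 1 is decidable for any number of semialgebraic objects.*

*Proof.* Let $X_j$ be the set of poses in which object $j$ fits on the table. The permitted arrangements form a relatively open semialgebraic subset $Y$ of $\prod_jX_j$. Each has a product neighborhood in $Y$, within which the objects can be moved independently. The classes of mutually reachable arrangements are therefore relatively open, and so they are unions of connected components of $Y$. Compute the finitely many components, decide which pairs are linked by one action, and search the resulting graph. ∎

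## VIII. Conclusion

When objects may be rotated and placed in exact contact, removing the external buffers changes tabletop rearrangement from a task that is always solvable into one whose solvability is undecidable. For convex semialgebraic objects on an obstacle-free rectangle, this first happens with two objects in general, and with three if they are identical. Any planner that always terminates with a correct answer must therefore restrict the model, for instance by requiring clearance or by limiting the shapes.

This paper does not settle which restrictions on shape suffice. Two natural cases are a pair of convex polygons, and any number of exact discs, on an obstacle-free rectangle.
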